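# Jointly Constrained Bilinear Programming: The Hardness of Partial Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Every basic feasible solution of a linear complementarity problem of order $n$ satisfies at least $n/2$ of the complementarity conditions. We prove that little more can be guaranteed in polynomial time for general matrices, even when the problem is known to be solvable. Unless NP = ZPP, for no fixed $\varepsilon>0$ can a polynomial algorithm find a feasible point that satisfies more than $n/2+n^\varepsilon$ conditions. Any constant excess over $n/2$ is attainable. Under the same assumption, no polynomial algorithm can find, for every feasible 0-1 program with $n$ variables, a point of the linear relaxation with more than $n^\varepsilon$ integer coordinates. Finally, for complementarity problems with a solution in the unit box, the first branch-and-bound subproblem gives $x^Ty\le n/4$, and the constant $1/4$ is best possible in polynomial time unless P = NP.

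**Key Words:** Bilinear Programming, Linear Complementarity Problem, Integer Programming, Hardness of Approximation.

---

Al-Khayyal [2] adapts the branch-and-bound method of Al-Khayyal and Falk [1] to the linear complementarity problem (LCP)

$$y=Mx+q,\qquad x\ge 0,\qquad y\ge 0,\qquad x^Ty=0, \tag{1}$$

where $M$ is an arbitrary rational matrix of order $n$. His approach is to minimize $x^Ty$ over the feasible set

$$K=\{(x,y):\ y-Mx=q,\ x\ge0,\ y\ge0\}. \tag{2}$$

Call the pair $(x_i,y_i)$ *complementary* if $x_iy_i=0$. The method of [2], like the enumeration and cutting-plane methods with which it is compared there, generates points of $K$ and works to make their pairs complementary. Since the LCP is NP-complete [6], a polynomial method must be expected to stop short. We ask how far it can get. Half of the distance is covered before any branching takes place.

**Lemma 1** Every basic feasible solution of (2) has at least $n/2$ complementary pairs.

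**Proof** There are $n$ nonbasic variables, and each pair contains at most two of them. ∎

We show that this count is nearly optimal. Fix $\varepsilon>0$, and assume throughout this paragraph that the given problem has a solution.

- For each fixed $t$, a point of $K$ with $\min\{n,n/2+t\}$ complementary pairs can be found in polynomial time (Theorem 2).
- A point of $K$ with more than $n/2+n^\varepsilon$ complementary pairs cannot be found in polynomial time unless NP = ZPP (Theorem 9).
- For a 0-1 program with $n$ variables, a point of the linear relaxation with more than $n^\varepsilon$ integer coordinates cannot be found in polynomial time unless NP = ZPP (Theorem 10).
- If (1) has a solution in the unit box, the root subproblem of [2] gives $x^Ty\le n/4$. The value $(1/4-\varepsilon)n$ cannot be reached in polynomial time unless P = NP (Theorem 11).

The main step is Theorem 8. It produces $N$ pairs of linear forms in only $N^\varepsilon$ variables, for which it is hard to tell whether all $N$ pairs or at most $N^\varepsilon$ can be made complementary. The forms come from a Boolean function of degree $2^k$ that stays nonconstant until $3^k$ of its arguments are fixed. The degree controls the number of variables, and the larger number $3^k$ controls the chance that a pair is complementary.

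The only deep result we use is a low-error PCP theorem, stated in Section 2. Earlier work is discussed in Section 5. Logarithms are to base 2, and $e$ denotes a vector of ones.

## 1. Basic Solutions

We begin with the improvement on Lemma 1 that a bounded number of exchanges can give.

**Theorem 2** Suppose (1) has a solution, and let $t\ge1$ be an integer. A point of $K$ with at least $\min\{n,n/2+t\}$ complementary pairs can be found by computing one feasible basis and examining $n^{O(t)}$ other bases.

**Proof** Take a feasible basis $\mathcal B$. Let $A$ be the set of pairs with both variables nonbasic, and put $a=|A|$. Exactly $n-2a$ nonbasic variables lie outside these pairs, so $\mathcal B$ gives at least $n-a$ complementary pairs. We may therefore assume $n-2a<2t$.

Fix a solution $(x^*,y^*)$. From each pair in $A$, delete one variable that vanishes at this solution. The basis $\mathcal B$ remains feasible for the reduced system. Starting from $\mathcal B$, use the simplex method with an anticycling rule to minimize the sum of the variables that vanish at $(x^*,y^*)$. The method ends at a solution of (1).

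Let $j$ be the number of basic variables belonging to pairs in $A$. Initially $j=0$, and each pivot changes $j$ by at most one. Stop when $j=2t$ or when a solution is reached. Every pair in $A$ is complementary throughout, and $n-2a+j$ nonbasic variables lie outside these pairs. The number of complementary pairs is thus at least

$$a+(n-2a+j)/2=n/2+j/2 .$$

So the final basis has the required property. It contains at most $j+n-2a<4t$ variables that are nonbasic in $\mathcal B$. It is therefore found by examining all bases that differ from $\mathcal B$ in fewer than $4t$ columns. ∎

## 2. Local Distributions

Our reductions start from the following consequence of the theorem of Dinur, Fischer, Kindler, Raz and Safra [7].

**Theorem 3** There are constants $r\ge1$ and $\beta,\gamma>0$ and a polynomial algorithm with the following property. It converts a 3-CNF formula into a system of $m$ constraints, each involving at most $r$ variables over an alphabet $\Sigma$, where $2^{(\log m)^\beta}\le|\Sigma|\le m$. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise no assignment satisfies more than $|\Sigma|^{-\gamma}m$ of them.

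By padding the formula, we may assume that $m$ exceeds any prescribed constant. Put

$$\kappa=|\Sigma|^{-\gamma/2},\qquad \theta=\kappa^{1/r}.$$

Note that $1/\theta$ grows faster than every power of $\log m$.

A *block* is a list of constraints. Suppose we are given an indexed family of blocks and an integer $D\ge1$. For each set $U$ of at most $2D$ blocks, let $X_U$ be the set of assignments to the variables occurring in $U$ that satisfy all the constraints of $U$. The set $X_\emptyset$ consists of the empty assignment.

Introduce a real variable $z_U(\alpha)$ for every $\alpha\in X_U$. Let $P$ be the polytope defined by $z\ge0$, $z_\emptyset=1$, and

$$\sum_{\alpha\in X_U,\ \alpha\text{ extends }\alpha'}z_U(\alpha)=z_{U\setminus\{v\}}(\alpha')\qquad(v\in U,\ \alpha'\in X_{U\setminus\{v\}}). \tag{3}$$

Thus the $z_U$ are probability distributions with consistent marginals, as in the relaxations of Sherali and Adams [14]. We write $P=\{z\ge0:Ez=h\}$, and we abbreviate $z_{\{v\}}$ and $X_{\{v\}}$ to $z_v$ and $X_v$.

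An assignment $\alpha^*$ satisfying all the constraints defines a 0-1 point $z^*\in P$, in which each $z^*_U$ is concentrated on the restriction of $\alpha^*$.

Given $z\in P$, call a block $v$ *rich* if $z_v(\alpha)<\theta$ for all $\alpha\in X_v$, and *poor* otherwise.

**Lemma 4** If the formula is unsatisfiable and $z\in P$, then at most $\kappa m$ constraints occur in poor blocks.

**Proof** A variable of the constraint system has the same marginal distribution in all blocks containing it, by (3) applied to sets of two blocks. Assign the variables independently according to these marginals, and assign variables lying in no block arbitrarily.

If $z_v(\alpha)\ge\theta$, each variable of $v$ receives its value in $\alpha$ with probability at least $\theta$. Each constraint of $v$ is then satisfied with probability at least $\theta^r=\kappa$. The expected number of satisfied constraints is at most $\kappa^2m$ by Theorem 3, and the claim follows. ∎

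We next choose the blocks so that the fraction of poor ones is polynomially small. Let $\ell=\lceil 2\log m/\log(1/\kappa)\rceil$. Draw $m^2$ blocks independently, each consisting of $\ell$ independent, uniformly chosen constraints.

**Lemma 5** For these blocks, $P$ has at most $d=m^{CD}$ variables and at most $d$ equations, where $C$ is a positive integer depending only on $r$ and $\gamma$. If the formula is unsatisfiable, then with probability at least $1-2^m/m!$ every $z\in P$ has fewer than $m$ poor blocks.

**Proof** We have $|\Sigma|^\ell\le m^{1+4/\gamma}$, so $|X_U|\le m^{2Dr(1+4/\gamma)}$. There are at most $(m^2+1)^{2D}$ sets $U$, and each contributes at most $2D\,m^{2Dr(1+4/\gamma)}$ equations. This gives the first assertion.

Fix a set $\Gamma$ of at most $\kappa m$ constraints. A block lies entirely in $\Gamma$ with probability at most $\kappa^\ell\le m^{-2}$. The probability that at least $m$ blocks do so is at most

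$$\binom{m^2}{m}m^{-2m}\le \frac1{m!}.$$

Sum over the at most $2^m$ sets $\Gamma$ and apply Lemma 4. ∎

## 3. Random Complementary Pairs

Every real function $p$ on $\{-1,1\}^s$ has a unique expansion

$$p=\sum_{T\subseteq\{1,\dots,s\}}\hat p(T)\,u_T,\qquad u_T=\prod_{i\in T}u_i .$$

Its degree is the largest $|T|$ with $\hat p(T)\neq0$.

Define functions $g_k$ of $4^k$ variables as follows. Let $g_0(u)=u$, and let

$$g_{k+1}=\tfrac12\left(G_1G_2+G_2G_3+G_3G_4-G_1G_4\right), \tag{4}$$

where $G_1,\dots,G_4$ are copies of $g_k$ on four disjoint groups of variables. Expression (4) equals $G_1G_2$ when $G_1=G_3$, and $G_3G_4$ otherwise. Hence $g_k$ takes only the values $\pm1$, and its degree is at most $2^k$. These are the iterates of a function of Ambainis [4].

For a set $B$ of variables, let $\mathcal A_Bp$ be the average of $p$ over the variables outside $B$. This operation retains exactly the terms $\hat p(T)u_T$ with $T\subseteq B$.

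The next lemma shows that $g_k$ is nonconstant whenever fewer than $3^k$ variables are fixed. More importantly, it certifies this fact by a multiplier whose degree is only $2^k$.

**Lemma 6** If $|B|<3^k$, there is a function $w$ of degree at most $2^k$ such that, identically in the variables of $B$,

$$\mathcal A_Bw=0\qquad\text{and}\qquad\mathcal A_B(wg_k)=1 .$$

**Proof** For $k=0$ the set $B$ is empty, and we take $w=u$.

Suppose the lemma holds for $k$, and let $|B|<3^{k+1}$. At least two of the four groups in (4) contain fewer than $3^k$ elements of $B$. For each such group $i$, let $w_i$ be the function supplied by the induction hypothesis. The average of a product of functions on different groups is the product of their averages. There are two cases.

First suppose that the two groups $i,j$ occur together in a term of (4). Take $w=\pm2w_iw_j$, with the sign of that term. Then $\mathcal A_Bw=0$, and that term contributes $1$ to $\mathcal A_B(wg_{k+1})$. Every other term omits $G_i$ or $G_j$. Its contribution has a factor $\mathcal A_Bw_i$ or $\mathcal A_Bw_j$, and so is zero.

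Otherwise $\{i,j\}$ is $\{2,4\}$ or $\{1,3\}$. In the former case, write

$$g_{k+1}=G_2\,p+G_4\,p',\qquad p=\tfrac12(G_1+G_3),\qquad p'=\tfrac12(G_3-G_1).$$

Then $pp'=0$ and $p^2+p'^2=1$. Take $w=w_2p+w_4p'$, so that

$$wg_{k+1}=w_2G_2\,p^2+w_4G_4\,p'^2 .$$

Averaging first over groups 2 and 4 gives $\mathcal A_Bw=0$ and $\mathcal A_B(wg_{k+1})=1$. The case $\{1,3\}$ is the same, using $g_{k+1}=\tfrac12G_1(G_2-G_4)+\tfrac12G_3(G_2+G_4)$.

In every case the degree of $w$ is at most $2^{k+1}$. ∎

Now fix $k$ and put

$$g=g_k,\qquad s=4^k,\qquad D=2^k,\qquad N=m^{3^k}.$$

Let $P$ and $d$ be as in Lemma 5, with this value of $D$. From here on, constants may depend on $k$ but not on $m$.

A *random pair* of linear forms in $z$ is generated from the following independent, uniform choices:

1. blocks $v_1,\dots,v_s$;
2. functions $f_i:X_{v_i}\to\{-1,1\}$, for $i=1,\dots,s$;
3. integers $\rho_T\in\{1,\dots,N\}$, for all $T\subseteq\{1,\dots,s\}$ with $|T|\le D$.

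For $|T|\le2D$, let $U=\{v_i:i\in T\}$ and define

$$\chi_T(z)=\sum_{\alpha\in X_U}z_U(\alpha)\prod_{i\in T}f_i(\alpha),$$

where $f_i$ is applied to the restriction of $\alpha$ to $v_i$. For a function $p$ on $\{-1,1\}^s$ of degree at most $2D$, put

$$\langle p\rangle_z=\sum_T\hat p(T)\chi_T(z).$$

This expression is linear in $p$ and in $z$, and $\langle1\rangle_z=1$ on $P$. The pair of forms is

$$a(z)=2^s\langle(1+g)R\rangle_z,\qquad b(z)=2^s\langle(1-g)R\rangle_z,\qquad R=\sum_{|T|\le D}\rho_T(1+u_T). \tag{5}$$

The numbers $2^s\hat g(T)$ are integers, so $a$ and $b$ have integer coefficients of magnitude $O(N)$.

If $z^*$ comes from a satisfying assignment $\alpha^*$, then

$$\langle p\rangle_{z^*}=p\big(f_1(\alpha^*),\dots,f_s(\alpha^*)\big).$$

Since $R>0$ and $g=\pm1$, every outcome of the random choices gives

$$a(z^*)\ge0,\qquad b(z^*)\ge0,\qquad a(z^*)\,b(z^*)=0. \tag{6}$$

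At a point with few poor blocks, on the other hand, the pair is almost never close to complementary.

**Lemma 7** There is a constant $\lambda$ such that, for large $m$ and every fixed $z\in P$ with fewer than $m$ poor blocks,

$$\Pr\big[\min\{|a(z)|,|b(z)|\}\le2\big]\le\lambda/N .$$

**Proof** Let $B=\{i:v_i\text{ is poor}\}$. Each $v_i$ is poor with probability less than $1/m$, independently of the others. Hence

$$\Pr\big[|B|\ge3^k\big]\le2^sm^{-3^k}=2^s/N. \tag{7}$$

Fix the blocks $v_i$, assume $|B|<3^k$, and take $w$ from Lemma 6. For $\sigma=\pm1$ we have $\mathcal A_B((1+\sigma g)w)=\sigma$. Therefore

$$(1+\sigma g)w=\sigma+\sum_{T\not\subseteq B,\ |T|\le2D}c^\sigma_T\,u_T . \tag{8}$$

There are only finitely many sets $B$. Fixing one $w$ for each, we obtain a constant $W\ge1$ with $\sum_T|c_T^\sigma|\le W$ in all cases.

Consider a set $T$ occurring in (8), and choose $i\in T\setminus B$. Fix all the functions $f_j$ with $j\ne i$. Grouping assignments by their restrictions to $v_i$ gives

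$$\chi_T(z)=\sum_{\alpha\in X_{v_i}}f_i(\alpha)\,c_\alpha ,$$

where $|c_\alpha|\le z_{v_i}(\alpha)$ by (3) and $z\ge0$. The block $v_i$ is rich, so $\sum_\alpha c_\alpha^2\le\theta$. Hoeffding's inequality yields

$$\Pr\big[|\chi_T(z)|\ge1/(2W)\big]\le2\exp\!\big(-1/(8W^2\theta)\big).$$

There are at most $2^s$ sets $T$, and $1/\theta$ grows faster than $\log m$. So for large $m$, outside an event of probability $1/N$, equation (8) gives

$$\big|\langle(1+\sigma g)w\rangle_z\big|\ge\tfrac12\qquad\text{for both }\sigma=\pm1. \tag{9}$$

Fix functions $f_i$ for which (9) holds. The functions $1+u_T$ with $|T|\le D$ form a basis for the functions of degree at most $D$, and the coordinates of $w$ in this basis are bounded by a constant. Thus there is a constant $c>0$ such that, for each $\sigma$, some $T$ satisfies

$$\big|2^s\langle(1+\sigma g)(1+u_T)\rangle_z\big|\ge c .$$

The quantity inside the absolute value is the coefficient of $\rho_T$ in $a(z)$ if $\sigma=1$, and in $b(z)$ if $\sigma=-1$. Whatever the other multipliers are, at most $1+4/c$ values of $\rho_T$ place that form in $[-2,2]$. Adding the probabilities, we may take $\lambda=2^s+1+2(1+4/c)$. ∎

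The polytope $P$ has so few variables that Lemma 7 can be applied to all of its points at once.

**Theorem 8** For every fixed $\varepsilon\in(0,1)$ there is a randomized polynomial algorithm that converts a 3-CNF formula into

- a polytope $P=\{z\ge0:Ez=h\}$ contained in the unit cube, with at most $N^\varepsilon$ variables, at most $N^\varepsilon$ equations, and data in $\{0,\pm1\}$, and
- linear forms $a_1,b_1,\dots,a_N,b_N$ with integer coefficients of magnitude $O(N)$,

with the following properties.

(i) If the formula is satisfiable, there is always a 0-1 point $z^*\in P$ at which all $N$ pairs satisfy (6).

(ii) If the formula is unsatisfiable, then with probability at least $2/3$, every $z\in P$ has $\min\{|a_i(z)|,|b_i(z)|\}\le1$ for at most $N^\varepsilon$ indices $i$.

**Proof** Choose $k$ with $C(2/3)^k\le\varepsilon/2$. Then

$$d=m^{C2^k}=N^{C(2/3)^k}\le N^{\varepsilon/2}.$$

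Draw the blocks as in Lemma 5, and then draw $N$ independent random pairs (5). This takes polynomial time, and (i) follows from (6).

For (ii), fix blocks for which the conclusion of Lemma 5 holds. Let $\Delta=O(Nd)$ be an integer, at least $N$, that bounds the sum of the absolute values of the coefficients of every possible form (5). Divide the unit cube into at most $\Delta^d$ cubes of side $1/\Delta$. Select one point of $P$ from each cube that meets $P$. The selection does not depend on the random pairs.

Put $t=\lceil(d+1)\log\Delta\rceil$. By Lemma 7, the probability that a given selected point has at least $t$ pairs with $\min\{|a_i|,|b_i|\}\le2$ is at most

$$\binom Nt(\lambda/N)^t\le\lambda^t/t!\le2^{-t}$$

for large $m$. The probability that some selected point has this property is at most $\Delta^d2^{-t}\le1/\Delta$.

Each form varies by at most $1$ on each small cube. Hence, with probability at least $1-1/\Delta$, every $z\in P$ has fewer than $t$ pairs with $\min\{|a_i(z)|,|b_i(z)|\}\le1$. For large $m$ we have $t=O(d\log N)\le N^\varepsilon$, and the total failure probability $2^m/m!+1/\Delta$ is below $1/3$. ∎

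## 4. Hardness of Partial Complementarity

It remains to put the pairs into the form (1). About half of the rows are spent on doing so, which is the loss that Lemma 1 requires.

**Theorem 9** For every fixed $\varepsilon\in(0,1)$ there is a randomized polynomial algorithm that converts a 3-CNF formula into an LCP of order $n$, with bounded feasible set $K$ and integer data of magnitude $O(n^2)$, such that the following hold.

(i) If the formula is satisfiable, the LCP always has a solution.

(ii) If the formula is unsatisfiable, then with probability at least $2/3$, every point of $K$ has $\min\{x_i,y_i\}\le1$ for at most $n/2+n^\varepsilon$ indices $i$.

Consequently, unless NP = ZPP, no polynomial algorithm finds, for every solvable LCP, a feasible point with at least $\min\{n,\lfloor n/2+n^\varepsilon\rfloor+1\}$ complementary pairs.

**Proof** It suffices to treat $\varepsilon<1/2$. Apply Theorem 8 with $\varepsilon/2$. Let $P$ have $d_1$ variables and $d_2$ equations, and let $a(z)$ and $b(z)$ now denote the vectors of the $N$ forms. For $\xi\in\mathbb R^N$ put

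$$\varphi(\xi,z)=\big(\xi-a(z),\ Ez-h\big)\in\mathbb R^{N+d_2}.$$

Define the LCP by

$$x=(\xi,\ z,\ \zeta),\qquad y=\big(b(z),\ 0,\ \varphi(\xi,z),\ -e^T\varphi(\xi,z)-e^T\zeta\big), \tag{10}$$

where $\zeta\in\mathbb R^{N+d_2+1}$. Here $b(z)$ is paired with $\xi$, the zero vector with $z$, and the remaining entries of $y$ with $\zeta$. The vector $y$ is an affine function of $x$ with integer coefficients of magnitude $O(N^2)$, and

$$n=2N+d_1+d_2+1 .$$

At a feasible point, $\varphi\ge0$ and $\zeta\ge0$. The last entry of $y$ then forces $\varphi=0$ and $\zeta=0$. Hence $K$ consists exactly of the points with

$$z\in P,\qquad \xi=a(z)\ge0,\qquad b(z)\ge0,\qquad\zeta=0 .$$

In particular $K$ is bounded, and all pairs after the first $N$ are complementary throughout $K$.

The point $z^*$ of Theorem 8(i) gives a solution of the LCP. Under the conclusion of Theorem 8(ii), the number of indices with $\min\{x_i,y_i\}\le1$ is at most

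$$n-N+N^{\varepsilon/2}=\frac n2+\frac{d_1+d_2+1}{2}+N^{\varepsilon/2}\le\frac n2+n^\varepsilon$$

for large $m$.

Finally, suppose the stated algorithm exists. Run it on (10), within its polynomial time bound, and accept if it returns a feasible point with more than $n/2+n^\varepsilon$ complementary pairs. Satisfiable formulas are always accepted. Unsatisfiable formulas are rejected with probability at least $2/3$. Thus NP is contained in coRP, which implies NP = ZPP. ∎

In a 0-1 program the number of constraints is not tied to the number of variables, and the term $n/2$ disappears.

**Theorem 10** Fix $\varepsilon\in(0,1)$. Unless NP = ZPP, no polynomial algorithm finds, for every feasible 0-1 linear program with $n\ge2$ variables, a point of its linear relaxation with more than $n^\varepsilon$ integer coordinates. This holds even when the data are integers bounded by a polynomial in $n$.

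**Proof** Apply Theorem 8 with $\varepsilon/2$, and let $\Delta$ be as in its proof. In the 0-1 variables $z$ and $\delta_1,\dots,\delta_N$, impose

$$Ez=h,\qquad 0\le a_i(z)\le\Delta\delta_i,\qquad 0\le b_i(z)\le\Delta(1-\delta_i)\qquad(i=1,\dots,N).$$

If the formula is satisfiable, take $z=z^*$, and put $\delta_i=1$ exactly when $a_i(z^*)>0$. This is a 0-1 solution.

In the relaxation, an integer value of $\delta_i$ forces $a_i(z)=0$ or $b_i(z)=0$. Under the conclusion of Theorem 8(ii), every point of the relaxation therefore has at most $2N^{\varepsilon/2}\le n^\varepsilon$ integer coordinates, counting those of $z$. The argument ends as in Theorem 9. ∎

Thus, under the same assumption, no polynomial diving heuristic can be guaranteed to fix more than $n^\varepsilon$ variables while keeping the relaxation feasible.

We turn last to the bilinear objective. Suppose (1) has a solution in $[0,1]^{2n}$. For this box, the root subproblem of [2] adds to (2) the inequalities $x_i+y_i\le1$. It is feasible, and each of its feasible points satisfies $x^Ty\le n/4$. The following simpler reduction needs neither randomization nor Section 3.

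**Theorem 11** For every fixed $\varepsilon>0$, it is NP-hard to distinguish an LCP having a solution in $\{0,1\}^{2n}$ from one in which every point of $K$ satisfies $x^Ty>(1/4-\varepsilon)n$.

**Proof** Form $P$ with $D=1$, taking the $m$ individual constraints as the blocks. Let it have $d_1$ variables and $d_2$ equations. Let $H$ be a Sylvester–Hadamard matrix of order between $|\Sigma|^r$ and $2|\Sigma|^r$. For each block $v$, assign distinct columns of $H$ to the elements of $X_v$. For each row $l$ of $H$, define the form

$$\sum_{\alpha\in X_v}H_{l\alpha}\,z_v(\alpha).$$

By orthogonality, the mean square of these forms over $l$ is $\sum_\alpha z_v(\alpha)^2$. This is at most $\theta$ for a rich block and at most $1$ for a poor block.

Repeat the whole list of forms until it has $N\ge m(d_1+d_2+2)$ members $F_1,\dots,F_N$. If the formula is unsatisfiable, Lemma 4 gives

$$\sum_iF_i(z)^2\le(\theta+\kappa)N\qquad(z\in P). \tag{11}$$

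Put $\varphi=\big(Ez-h,\ e^T(2\xi-F(z))-N\big)$. With $\zeta\in\mathbb R^{d_2+2}$, define the LCP by

$$x=(\xi,z,\zeta),\qquad y=\big(\xi-F(z),\ 0,\ \varphi,\ -e^T\varphi-e^T\zeta\big).$$

Its order is $n=N+d_1+d_2+2\le(1+1/m)N$. As before, feasibility forces $\varphi=0$ and $\zeta=0$. Hence $z\in P$ and $\sum_{i\le N}(x_i+y_i)=N$.

If the formula is satisfiable, then $F_i(z^*)=\pm1$, and $\xi_i=(1+F_i(z^*))/2$ gives a 0-1 solution. Otherwise, the Cauchy–Schwarz inequality and (11) give

$$x^Ty=\frac14\sum_{i\le N}\Big((x_i+y_i)^2-F_i(z)^2\Big)\ge\frac{(1-\theta-\kappa)N}{4}$$

at every point of $K$. For large $m$ this exceeds $(1/4-\varepsilon)n$. ∎

## 5. Concluding Remarks

The closest results we know concern subsystems of linear equations. Amaldi and Kann [3] proved that the largest consistent subsystem is hard to approximate within some power of the number of equations. Feige and Reichman [8] raised the exponent to $1-\varepsilon$. Those results necessarily concern inconsistent systems, since a consistent system is solved by elimination. In Theorem 8, all $N$ disjunctions can be satisfied in the affirmative case. This is what allows Theorems 9 and 10 to concern solvable problems.

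Gál, Halevi, Lipton and Petrank [9] showed, for several NP-complete problems, that finding a small part of a solution is as hard as finding all of it. There the part must extend to a true solution, whereas in Theorem 10 it need only extend to a point of the relaxation. Bellare and Rogaway [5] and Pandit and Kulkarni [13] proved inapproximability of the objective value in quadratic programs and in linear programs with complementarity constraints, respectively. Theorem 11 is in the same tradition and uses standard methods. We know of no earlier hardness threshold for the number of complementary pairs in a solvable LCP.

Several of our tools are borrowed. Random blocks, and sampling followed by a union bound, are familiar from the hardness of clique [10, 15]. Composing a small function to separate degree from combinatorial measures is the method of Nisan and Wigderson [11]. O'Donnell, Sun, Tan, Wright and Zhao [12] used the iterates of (4) in studying how many restrictions make a function constant. What we add is the low-degree multiplier of Lemma 6 and its use in the pairs (5).

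The cancellation in (4) serves a purpose. Suppose all the forms $a_i,b_i$ had nonnegative coefficients in $d$ nonnegative variables, with $a_i(z^*)+b_i(z^*)>0$ at a solution $z^*$. For a fixed $j$, impose $b_i=0$ whenever $z_j$ occurs in $a_i$, and impose $a_i=0$ whenever $z_j$ occurs in $b_i$. These equations hold at $z^*$ if $z_j^*>0$, and every pair is covered by some such $j$. One of $d$ linear programs would then produce $N/d$ complementary pairs. For $d\le N^\varepsilon$ with $\varepsilon<1/2$, this is more than Theorem 8(ii) allows.

Our hardness theorems concern general matrices and algorithms that return feasible points. The instances (10) are degenerate, and we make no claim about P-matrices or about the nondegenerate problems for which [2] proves finite convergence. We also leave open whether Theorems 9 and 10 hold under the assumption P ≠ NP alone, and where the threshold lies between a constant excess over $n/2$ and an excess of $n^\varepsilon$.
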